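# A Short Stability Proof for Persistence Filter Control of Multi-Input, Singular Gain Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the stabilization theorem of Sukumar and Akella for controllable linear systems with a diagonal, time-varying control gain. The gains may vanish, but are persistently exciting and bounded together with finitely many derivatives. A change of variables turns the closed loop into a block triangular system with constant diagonal blocks, so that no composite Lyapunov function is needed. The argument gives the exact exponential rate of their controller and a necessary and sufficient stability condition on its filter gains. Neither depends on the coupling between blocks. The original gain conditions and rate estimate follow once a factor of two is restored in one coefficient, and an example shows that this correction is necessary.

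## I. Introduction

Control gains that vanish at some instants, or over whole intervals, arise whenever an actuator is only intermittently effective. Magnetic attitude control is a familiar source of singular gains [Lovera and Astolfi, 2004], and a thruster shared between two axes is another. A basic linear model is

$$\dot x=Ax+BG(t)u,\qquad G(t)=\operatorname{diag}(g_1(t),\dots,g_m(t)),\tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, the pair $(A,B)$ is controllable and $A$ may be unstable. The objective is to stabilize (1) without knowing future values of the gains.

Driftless systems with persistently exciting gains were studied by Morgan and Narendra [1977]. For an unknown scalar gain, Chaillet et al. [2008] treated neutrally stable drift and the double integrator. Chitour and Sigalotti [2010] covered single-input systems with spectrum in the closed left half plane. They also showed that, for general drift, there need not be one constant feedback that works for all gains with given excitation bounds.

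When the gain and its derivatives are available to the controller, arbitrary drift can be handled. Srikant and Akella [2009] achieved this for one input with their persistence filter, and Sukumar and Akella [2014, Theorem II.1] extended the design to (1). Their proof, the only one known to us, assigns an energy to each block of a canonical form. It merges these energies recursively, with weights taken from the extrema of the filters, and dominates new cross terms at each stage. The bounds on the filters and the legitimacy of dividing by $g_j$ are imported from the single-input paper.

Here the same controller is analyzed through one observation: the damping it adds to block $j$ is a constant plus the logarithmic derivative of $\sqrt{R_j}$, where $R_j$ is the filter state. Multiplying the block by $\sqrt{R_j}$ therefore makes its own dynamics time-invariant. One application of variation of constants then replaces the recursive Lyapunov construction and its cross-term estimates. The filter bounds, the division by $g_j$ and the uniform invertibility of the coordinates are all proved along the way.

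The filter, the augmented states and the control law are due to the authors just cited, and our scaled variable is suggested by their block energy. The cascade argument is standard, and they use it for their observer [Sukumar and Akella, 2014, Section III]. Shifting a spectrum by a time-dependent weight is also classical [Anderson and Moore, 1969]. Related designs with time-varying rates and scalings appear in Lohmiller and Slotine [2010] and Song et al. [2017].

Section II recalls the controller, proves the main result and deduces the original theorem, with one coefficient corrected. Section III gives two examples, the first of which shows that the correction cannot be avoided. Section IV concludes.

Throughout, norms are Euclidean or induced Euclidean norms, and $D=\mathrm d/\mathrm dt$. Following Sastry and Bodson [1989], a bounded function $g$ is persistently exciting (PE) if there are $\tau,\varepsilon>0$ with $\int_t^{t+\tau}g^2\ge\varepsilon$ for all $t\ge0$. Exponential stability is understood to be uniform in the initial time.

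## II. Stabilization of Multi-Input Systems by Persistence Filters

### A. Canonical Coordinates

The controller is defined in the canonical form of Anderson and Luenberger [1967]. For controllable $(A,B)$, after renumbering the inputs if necessary, there are $p\le m$ and an invertible $T$ with the following property. The vector $z=Tx$ consists of blocks $z^p,\dots,z^1$, stacked in this order, with $z^j\in\mathbb R^{r_j}$. With $u_j=0$ for $j>p$, as is assumed from now on, the system

$$\dot z=\hat Az+\hat BGu,\qquad \hat A=TAT^{-1},\quad \hat B=TB,\tag{2}$$

reads

$$\dot z^j=\hat A_{j,j}z^j+\sum_{s>j}\hat A_{j,s}z^s+[0,\dots,0,g_ju_j]^T,\qquad j=1,\dots,p.$$

Here $\hat A_{j,j}$ is the companion matrix with ones on the superdiagonal and last row $[-\alpha_{j,r_j},\dots,-\alpha_{j,1}]$. For $s>j$, the matrix $\hat A_{j,s}$ has first column $[\beta_{j,s,1},\dots,\beta_{j,s,r_j}]^T$ and is zero elsewhere. In particular, $\hat A$ vanishes above its superdiagonal. Put $r=\max_j r_j$.

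### B. Persistence Filters

Let $k\ge r$ be an even integer. For $j\le p$, the filter is

$$\dot R_j=-\lambda_jR_j+g_j^k,\qquad \lambda_j>0,\quad R_j(0)>0,\tag{3}$$

so that

$$R_j(t)=e^{-\lambda_jt}R_j(0)+\int_0^te^{-\lambda_j(t-\xi)}g_j^k(\xi)\,\mathrm d\xi .$$

If $g_j$ is bounded and PE, then for all $t\ge0$,

$$0<e^{-\lambda_j\tau}\min\{R_j(0),\ \tau(\varepsilon/\tau)^{k/2}\}\le R_j(t)\le R_j(0)+\lambda_j^{-1}\sup g_j^k.\tag{4}$$

The upper bound is immediate. For the lower bound, keep only the first term when $t\le\tau$. When $t>\tau$, keep only the integral over $[t-\tau,t]$ and apply Jensen's inequality to $(g_j^2)^{k/2}$.

### C. Augmented States and Control Law

Write $a_j=g_j^k/(2R_j)$. The augmented state $\Omega$ is partitioned like $z$ and defined by

$$\Omega^j_1=z^j_1,\qquad \Omega^j_{i+1}=\dot\Omega^j_i+a_j\Omega^j_i-\sum_{s>j}\beta_{j,s,i}\,\Omega^s_1\quad(1\le i<r_j).\tag{5}$$

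With $\delta=\Omega-z$, the control law of Sukumar and Akella [2014, Eq. (17)], multiplied through by $g_j$, is

$$g_ju_j=-\sum_{i=1}^{r_j}\alpha_{j,r_j-i+1}\,\delta^j_i-\dot\delta^j_{r_j}-a_j\Omega^j_{r_j},\qquad j=1,\dots,p.\tag{6}$$

### D. Closed-Loop Analysis

**Theorem II.1.** *Let $(A,B)$ be controllable, with canonical form (2). Let $g_1,\dots,g_p$ be PE, of class $\mathcal C^{r-1}$, and bounded together with their derivatives up to order $r-1$. Apply the controller (3), (5), (6) with $k\ge r$ even, and define*

$$\mu_j=\max\{\operatorname{Re}\zeta:\ \zeta\text{ is an eigenvalue of }\hat A_{j,j}\},\qquad \rho=\min_{1\le j\le p}\Big(\frac{\lambda_j}{2}-\mu_j\Big).$$

*(a) The factor $g_j$ cancels in (6), leaving a feedback $u=K(t)x$. The matrix $K$ is bounded and continuous, and depends on time only through the current values of $R_j,g_j,\dots,D^{r-1}g_j$ for $j\le p$.*

*(b) For every $\theta<\rho$ there is a constant $C$ such that all closed-loop solutions satisfy*

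$$\|x(t)\|\le Ce^{-\theta(t-t_0)}\|x(t_0)\|,\qquad t\ge t_0\ge0.\tag{7}$$

*No such constant exists for $\theta>\rho$.*

*Hence the closed loop is exponentially stable if and only if $\lambda_j>2\mu_j$ for all $j$, and any prescribed rate is attained by taking the $\lambda_j$ large.*

**Note II.1.** The original theorem assumes $n-1$ bounded continuous derivatives and takes $k=\max\{2,2^{\lceil\log_2r\rceil}\}$. Both are special cases of the hypotheses above.

*Proof. Step 1: the closed loop.* Let $\Lambda=\operatorname{diag}(a_pI_{r_p},\dots,a_1I_{r_1})$ and consider the equations

$$\dot\Omega=(\hat A-\Lambda)\Omega,\tag{8}$$

$$\dot\delta=\hat A\delta-\Lambda\Omega-\hat BGu.\tag{9}$$

Equation (9) is (8) minus (2). Thus, in each row, any two of these three equations imply the third.

Definition (5) says exactly that every $\delta^j_1$ is zero and that (8) holds in all rows but the last of each block. When every $\delta^s_1$ is zero, the coupling terms $\hat A_{j,s}\delta^s$, $s>j$, vanish. The last row of block $j$ in (9) is then the control law (6), and the other rows give the recursion

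$$\delta^j_1=0,\qquad \delta^j_{i+1}=\dot\delta^j_i+a_j\Omega^j_i\quad(1\le i<r_j).\tag{10}$$

Therefore the closed loop (2), (5), (6) is equivalent to (8), (10), (6), with $z=\Omega-\delta$.

*Step 2: the coordinates and the feedback.* Call a function *admissible* if it is a polynomial in the quantities $1/R_s,g_s,\dots,D^{r-1}g_s$, $s\le p$. By (4), admissible functions are bounded and continuous.

Let $\Omega$ be any solution of (8). It is of class $\mathcal C^r$, since $\Lambda$ is of class $\mathcal C^{r-1}$. Define $\delta$ by (10), and use the same recursion at $i=r_j$ to define an auxiliary scalar $\delta^j_{r_j+1}$. The right side of (6) is then a constant linear combination of $\delta^j_2,\dots,\delta^j_{r_j+1}$. By induction and the product rule, $\delta^j_{i+1}$ is a sum of terms

$$(D^ba_j)(D^c\Omega^j_l),\qquad b,c\ge0,\quad l\ge1,\quad b+c+l=i\le r_j.$$

Each factor has a simple form.

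- Since $b\le r-1<k$, every term in the expansion of $D^b\big(g_j^k/(2R_j)\big)$ retains an undifferentiated factor $g_j$. As $D(1/R_j)=\lambda_j/R_j-g_j^k/R_j^2$, it follows that $D^ba_j$ is $g_j$ times an admissible function.
- Since $\hat A-\Lambda$ vanishes above its superdiagonal, each use of (8) reaches at most one entry further along $\Omega$. Hence $D^c\Omega^j_l$ is a linear combination, with admissible coefficients, of the entries of $\Omega$ up to $\Omega^j_{l+c}$, where $l+c\le i$.

Consequently $\delta=N(t)\Omega$ with $N$ strictly lower triangular, and the right side of (6) equals $g_jM_j(t)\Omega$ for a row vector $M_j$. The entries of $N$ and $M_j$ are admissible and do not depend on the solution. Since $N^n=0$,

$$z=(I-N)\Omega,\qquad \Omega=(I+N+\dots+N^{n-1})z,\tag{11}$$

and both matrices are bounded.

Let $M$ have rows $M_1,\dots,M_p$ followed by $m-p$ zero rows. Cancelling $g_j$ in (6) gives $u=M\Omega=Kx$, where $K=M(I-N)^{-1}T$ has admissible entries. Every closed-loop trajectory thus solves $\dot x=(A+BGK)x$. Conversely, by Step 1 each solution of (8) gives a closed-loop trajectory with $u=Kx$. By (11) these trajectories realize every initial state, so by uniqueness they are all the solutions of $\dot x=(A+BGK)x$. This proves (a).

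*Step 3: the rate.* Dividing (3) by $2R_j$ gives

$$a_j=\frac{\lambda_j}{2}+\frac{\dot R_j}{2R_j}.$$

In the variables $w^j=\sqrt{R_j}\,\Omega^j$, equation (8) therefore becomes

$$\dot w^j=H_jw^j+\sum_{s>j}\sqrt{R_j/R_s}\;\hat A_{j,s}w^s,\qquad H_j=\hat A_{j,j}-\frac{\lambda_j}{2}I.\tag{12}$$

The matrices $H_j$ are constant, and the coupling coefficients are bounded by (4). By (4) and (11), each of $\|x(t)\|$ and $\|w(t)\|$ is at most a constant times the other. It suffices to prove (b) for $w$.

Let $\theta<\rho$. The eigenvalues of $H_j$ have real parts at most $-\rho$, so $\|e^{H_jt}\|\le C_je^{-\theta_jt}$ for $t\ge0$, with some $\theta_j>\theta$. Suppose that $\|w^s(t)\|$ is at most a constant times $e^{-\theta(t-t_0)}\|w(t_0)\|$ for all $s>j$; for $j=p$ this assumption is empty. Variation of constants in (12) gives

$$\begin{aligned}\|w^j(t)\|&\le C'\Big(e^{-\theta_j(t-t_0)}+\int_{t_0}^te^{-\theta_j(t-\xi)}e^{-\theta(\xi-t_0)}\,\mathrm d\xi\Big)\|w(t_0)\|\\&\le C'\Big(1+\frac1{\theta_j-\theta}\Big)e^{-\theta(t-t_0)}\|w(t_0)\|,\end{aligned}\tag{13}$$

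with $C'$ independent of $t_0$ and of the solution. Descending induction on $j$ proves (7).

Finally, choose $j$ attaining the minimum in $\rho$, and take $w^s(0)=0$ for $s\ne j$. The blocks $s>j$ remain zero, so $w^j(t)=e^{H_jt}w^j(0)$ with $w^j(0)$ arbitrary. The norm of $e^{H_jt}$ is at least its spectral radius $e^{-\rho t}$. Hence (7) fails for $\theta>\rho$. ∎

### E. Explicit Gain Conditions

The original conditions are recovered by bounding $e^{H_jt}$ in terms of the companion coefficients. Let $\lambda_j^*$ be any number satisfying

$$\lambda_j^*\ge\max\Big\{1+|\alpha_{j,r_j}|,\ \ 2+|\alpha_{j,l}|\ \ (1<l<r_j),\ \ 1-2\alpha_{j,1}+\sum_{l=2}^{r_j}|\alpha_{j,l}|\Big\},\tag{14}$$

and put

$$\gamma_j=\lambda_j-\lambda_j^*,\qquad \kappa_j=\sum_{s>j}\|\hat A_{j,s}\|,\qquad \kappa_j'=\sum_{s<j}\|\hat A_{s,j}\|.$$

**Corollary II.1** (Sukumar and Akella [2014, Theorem II.1], corrected as in Note II.2). *Under the hypotheses of Theorem II.1, suppose that*

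$$\gamma_1>\kappa_1,\qquad \gamma_j>\kappa_j+2\kappa_j'\quad(1<j<p),\qquad \gamma_p>\kappa_p'.\tag{15}$$

*Then (7) holds with $\theta=\sigma/2$, where*

$$\sigma=\min\Big\{\gamma_1-\kappa_1,\ \ \frac{\gamma_j-\kappa_j}{2}\ \ (1<j<p),\ \ \frac{\gamma_p}{2}\Big\}>0.\tag{16}$$

*The number $\sigma$ can be made arbitrarily large by increasing the filter gains.*

**Note II.2.** Equation (19) of the original paper has $-\alpha_{j,1}$ where (14) has $-2\alpha_{j,1}$. If all $\alpha_{j,1}\ge0$, the printed thresholds satisfy (14) and are covered unchanged. Otherwise the printed statement can be false, as Section III shows, and Theorem II.1 determines exactly when stability holds.

As at the end of the original proof, $\sigma$ is the rate of the squared norm and $\sigma/2$ that of the state. The middle term of (16) is printed there with $\gamma_{p-j}$ in place of $\gamma_j$. This indexing of the intermediate blocks does not affect the proof, which uses only $\sigma\le\gamma_1-\kappa_1$ and $\sigma\le\gamma_j/2$ for $j\ge2$.

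*Proof.* For $v\in\mathbb R^{r_j}$, applying $2|v_iv_l|\le v_i^2+v_l^2$ to each mixed term gives

$$2v^T\hat A_{j,j}v=2\sum_{i<r_j}\big(v_iv_{i+1}-\alpha_{j,r_j-i+1}v_iv_{r_j}\big)-2\alpha_{j,1}v_{r_j}^2\le\lambda_j^*\|v\|^2 .$$

Thus $D\|v\|^2\le-\gamma_j\|v\|^2$ along $\dot v=H_jv$, and so $\|e^{H_jt}\|\le e^{-\gamma_jt/2}$ for $t\ge0$. Run the induction (13) with $\theta=\sigma/2$ and $\theta_j=\gamma_j/2$. All $\gamma_j$ are positive, so $\theta<\theta_j$, except possibly when $j=1$ and $\kappa_1=0$. In that case block 1 is unforced, the integral in (13) is absent, and $\theta\le\theta_1$ suffices. ∎

## III. Two Examples on the Gain Conditions

The first example shows that the factor of two in (14) is needed. Consider

$$\dot z_1=z_2,\qquad \dot z_2=z_3,\qquad \dot z_3=10z_3+gu,$$

with $g\equiv1$, $\lambda=12$ and $R(0)=1/12$. The printed threshold is $\max\{1,2,11\}=11$, so the printed conditions hold with $\gamma_1=1$. Here $R\equiv1/12$ and $a\equiv6$, and (5) and (6) give

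$$\Omega_2=z_2+6z_1,\qquad \Omega_3=z_3+12z_2+36z_1,\qquad u=144z_1+12z_2-18z_3 .$$

The closed-loop characteristic polynomial is

$$\zeta^3+8\zeta^2-12\zeta-144=(\zeta+6)^2(\zeta-4),$$

so the system is unstable. Uncoupled copies give such an example with any number of inputs. The corrected threshold (14) is $21$, and the exact stability condition from Theorem II.1 is $\lambda>20$.

The second example shows how conservative the coupling terms in (15) can be. Consider two scalar blocks,

$$\dot z^2=g_2u_2,\qquad \dot z^1=\beta z^2+g_1u_1,$$

with bounded, continuous PE gains. Conditions (15) require $\lambda_1,\lambda_2>1+|\beta|$. By Theorem II.1, any positive $\lambda_1,\lambda_2$ give exponential stability, with $\rho=\min\{\lambda_1,\lambda_2\}/2$ for every $\beta$.

## IV. Concluding Remarks

Under the hypotheses of Theorem II.1, the persistence filter controller acts as a spectral shift. After a bounded change of coordinates with bounded inverse, it moves the spectrum of the $j$-th canonical block to the left by $\lambda_j/2$ and leaves only a bounded, one-way coupling. Stability and the exact rate follow from this description. The coupling and the excitation parameters enter the constant in (7), but not the exponent. The adaptive, observer and spacecraft results of Sukumar and Akella [2014] are separate statements and have not been considered here.
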